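# Choosing the Partition in Distributed Linear Regression: How Much of the Error Peak Can Be Removed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the unknowns of a linear model are divided among the nodes of a network, the generalization error of CoCoA peaks wherever a node holds about as many unknowns as there are observations. This is known for partitions fixed before the data are seen. We keep the node sizes and ask what can be gained by choosing *which* features each node receives. With $n$ observations and isotropic Gaussian regressors, a fixed assignment has error of order $n$ at the peak. We show that the best assignment based on the regressors has error of order $\sqrt n$. We determine its leading constant throughout a window of width $\sqrt n$ on the overparameterized side of the peak. If the assignment may also depend on the labels, the error stays bounded.

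**Index Terms.** Distributed estimation, generalization error, double descent, subset selection, random matrices.

## I. Introduction

A large regression problem can be shared among several machines by giving each machine some of the features. The designer of such a system makes two decisions: how many features each node receives, and which ones. In this article, we study the effect of the second decision on the error for unseen data.

The first decision was examined by Hellkvist, Özçelikkale and Ahlén [1], [2] for the algorithm CoCoA [3]. They found that the generalization error can be very large, even with zero training error, when a node size $p_k$ is close to the sample size $n$. This is a local form of double descent [4]. Their analysis was later extended to continual learning [5], and similar peaks occur in feature-subsampled ensembles [6]. The remedies in these works are to change the sizes or to regularize. For isotropic data, all assignments of given sizes have the same error distribution, so the second decision appears irrelevant. On a given dataset, however, there are exponentially many assignments, and the best one need not be typical.

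The closest results on choosing columns come from numerical linear algebra. De Hoog and Mattheij [7] and Avron and Boutsidis [8] select $n$ columns $S$ of a matrix $A\in\mathbb R^{n\times p}$ with $\|A_S^{-1}\|_F^2\le(p-n+1)\|A^+\|_F^2$. For the Gaussian matrices considered here, this bound has order $n$, as for a fixed subset. The spectral-norm problem is the subject of a conjecture of Goreinov, Tyrtyshnikov and Zamarashkin [9]. Shmalo [10] recently determined the exponential scale of the *worst* square submatrix of a Gaussian matrix. These results concern one submatrix. In distributed learning every column must be used, and all blocks must be good simultaneously.

We show that the height of the peak depends on what the assignment is allowed to see:

| The assignment depends on | Order of the error at $p_k=n$ |
|---|---|
| nothing (known) | $n$ |
| the regressors (Theorem 1) | $\sqrt n$, with an exact constant |
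| the regressors and the labels (Theorem 3) | $1$ |

Along the way, we replace the order-$n$ subset selection bound by a sharp order-$\sqrt n$ asymptotic for Gaussian matrices (Theorem 2).

Sections II and III describe the model and the algorithm. Sections IV and V treat assignments chosen without and with the labels. Sections VI and VII discuss the results, and Section VIII contains the proofs.

**Notation:** We write $A^+$ for the pseudoinverse and $A_S$ for the columns of $A$ indexed by $S$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Singular values are ordered increasingly. For a matrix of full row rank, let
$$\tau(H)=\|H^+\|_F^2=\sum_i\sigma_i(H)^{-2}.$$
A Gaussian matrix has i.i.d. $\mathcal N(0,1)$ entries. Positive constants $c,C$ may depend on fixed parameters but not on $n$, and may change between lines. Inequalities are asserted for large $n$, and "w.h.p." means with probability tending to one.

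## II. Problem Statement

The training data follow
$$y=Ax+w,\tag{1}$$
where $A\in\mathbb R^{n\times p}$ is Gaussian, $x$ is uniform on the unit sphere, and $w\sim\mathcal N(0,\sigma_w^2I_n)$ with $\sigma_w\ge0$. The three are independent. We take $x$ random so that an assignment rule cannot be tailored to it in advance. The generalization error of an estimate is $\kappa(\hat x)=\|x-\hat x\|^2$.

There is a fixed number $K\ge2$ of nodes, with prescribed sizes $p_k=n+m_k\ge n$ summing to $p$. The first $J\ge1$ nodes are *critical*:
$$m_k/\sqrt n\to b_k\in[0,\infty),\qquad k=1,\dots,J.\tag{2}$$
For the other nodes, if any, $m_k/n$ has a finite positive limit. Let $\gamma=\lim p/n$.

An *assignment* $\pi=(S_1,\dots,S_K)$ is a partition of the features with $|S_k|=p_k$. A rule for choosing $\pi$ is *label-blind* if it depends only on $A$, and *label-aware* if it may depend on $(A,y)$. We evaluate both kinds by $\mathbb E[\kappa(\hat x)\mid A]$.

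## III. Distributed Solution Approach

We use CoCoA as analyzed in [1, Sec. IV], without regularization and with $\hat x^0=0$. Node $k$ holds $A_k=A_{S_k}$ and performs the update
$$\hat x_k^{t+1}=\hat x_k^t+\tfrac1KA_k^+(y-A\hat x^t).$$
Since $p_k\ge n$, the first iterate interpolates the data and later iterates do not move [1, Cor. 1]. The output $\hat x_\pi$ therefore has blocks $A_k^+y/K$.

Put $W_k=A_kA_k^T$ and $W=AA^T$. Averaging over $x$ and $w$ for a fixed $\pi$ gives
$$\bar\kappa_\pi:=\mathbb E[\kappa(\hat x_\pi)\mid A]=1-\frac{2n}p+\frac1{K^2}\sum_{k=1}^K\operatorname{tr}\Big[W_k^{-1}\Big(\frac Wp+\sigma_w^2I_n\Big)\Big].\tag{3}$$
The best label-blind rule has error $\min_\pi\bar\kappa_\pi$.

## IV. Generalization Error with Label-Blind Assignments

The answer balances the rarity of a good block against the number of available choices. Rarity is measured by a function $I_b(u)$ of $b\ge0$ and $u>0$. Set $I_b(u)=0$ if $bu\ge1$, and otherwise
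$$I_b(u)=\frac34s^2-\frac54bs+\frac7{16}b^2+\frac{b^2}4\log\frac{2s}b,\qquad s=\frac{3+\sqrt{9-8bu}}{8u}.\tag{4}$$
At $b=0$ the logarithmic term is zero, so $I_0(u)=27/(64u^2)$.

The number of ways to fill $j$ critical nodes has exponential rate
$$\Gamma_j=\gamma\log\gamma-(\gamma-j)\log(\gamma-j).$$
We call $(u_1,\dots,u_J)$ *feasible* if
$$\sum_{k\in\mathcal J}I_{b_k}(u_k)\le\Gamma_{|\mathcal J|}\quad\text{for every nonempty }\mathcal J\subseteq\{1,\dots,J\}.\tag{5}$$
Let $u^*$ be the minimum of $u_1+\dots+u_J$ over feasible vectors.

**Theorem 1.** *Let $\alpha=(1-1/\gamma+\sigma_w^2)/K^2$. In the setting of Section II,*
$$\frac1{\sqrt n}\min_\pi\bar\kappa_\pi\to\alpha u^*\quad\text{in probability.}$$

Proof: See Section VIII-G.

**Corollary 1.** *If $b_1=\dots=b_J=b$, then $u^*=Ju$, where $I_b(u)=\Gamma_J/J$. In particular, if $p_k=n$ for every $k$, then*
$$\frac1{\sqrt n}\min_\pi\bar\kappa_\pi\to\frac{3\sqrt3}{8K\sqrt{\log K}}\Big(1-\frac1K+\sigma_w^2\Big)\quad\text{in probability.}$$

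Proof: The function $j\mapsto\Gamma_j$ is concave and $\Gamma_0=0$, so $(u,\dots,u)$ is feasible. It is optimal by Jensen's inequality and Lemma 1 below. In the last case, $J=\gamma=K$ and $\Gamma_K=K\log K$. ∎

**Remark 1.** *No rule based on the regressors alone removes the peak. This includes rules based on correlations, leverage scores or pivoting, as well as exhaustive search.*

### A. The Underlying Matrix Problem

Let $\Pi$ be the set of tuples $(S_1,\dots,S_J)$ of disjoint feature sets with $|S_k|=p_k$. We denote these partial assignments by $\pi$ as well.

**Theorem 2.** *Let $A$ be Gaussian. Assume only (2), $p\ge p_1+\dots+p_J$ and $p/n\to\gamma\in(1,\infty)$. Then*
$$\frac1{\sqrt n}\min_{\pi\in\Pi}\sum_{k=1}^J\tau(A_{S_k})\to u^*\quad\text{in probability.}$$

Proof: See Section VIII-F. For example, $\min_{|S|=n}\|A_S^{-1}\|_F^2$ is asymptotic to $\frac{3\sqrt3}8\sqrt{n/\Gamma_1}$, whereas the bound of [7], [8] is asymptotic to $n$.

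The proof rests on four lemmas. The first explains formula (4).

**Lemma 1.** *We have*
$$I_b(u)=\min\Big\{\int_0^1\frac{(D(z)-b)^2}{8z}\,dz:\ D\ge b,\ \int_0^1\frac{dz}{D(z)}\le u\Big\}.$$
*In particular, $I_b$ is convex, and strictly decreasing where it is positive.*

Proof: See Section VIII-B.

The second bounds the probability of a good block, even after a few singular values are discarded. Let $n_0=\lceil n^{1/4}\rceil$ and $\tau_\circ(H)=\sum_{i>n_0}\sigma_i(H)^{-2}$.

**Lemma 2.** *Let $H\in\mathbb R^{n\times(n+m)}$ be Gaussian, with $m\ge0$ and $m/\sqrt n\to b$. For fixed $u,\Lambda>0$,*
$$\mathbb P\big(\tau_\circ(H)\le u\sqrt n,\ \tau(H)\le\Lambda\sqrt n\big)\le e^{-nI_b(u)+o(n)}.$$

Proof: See Section VIII-C. Related asymptotics for the inverse trace of a single Wishart matrix appear in [11], [12]. We use the inverse of a bidiagonal model, an approach to small singular values due to Ramírez and Rider [13].

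The third lemma attains this rate with a distribution that is hard to detect once noise is added. Define the Ornstein–Uhlenbeck operator by $T_rf(H)=\mathbb Ef(rH+\sqrt{1-r^2}N)$, with $N$ Gaussian. Norms $\|\cdot\|_2$ and inner products of functions refer to Gaussian measure.

**Lemma 3.** *Let $d=\lfloor n^{0.9}\rfloor$, $m\ge0$, $m/\sqrt n\to b$ and $u,\eta>0$. For large $n$, there is a probability density $L$ with respect to Gaussian measure on $\mathbb R^{d\times(d+m)}$ such that:*

*(i) $L\le e^{n(I_b(u)+\eta)}$;*

*(ii) if $L(H)>0$, then $H$ has full rank and $\tau(H)\le(u+\eta)d/\sqrt n$;*

*(iii) $\|T_rL\|_2^2\le\exp(C_rn^{0.86})$ for each fixed $r\in[0,1)$.*

Proof: See Section VIII-D.

The fourth lemma separates different assignments. Let $R$ consist of the first $n-d$ rows of $A$, and let $\mathcal V_S$ be the space of vectors in $\ker R$ supported on $S$. A set $S'$ is *$\delta$-far* from $\pi\in\Pi$ if $|S'\cap S_k|\le(1-\delta)n$ for all $k\le J$. Otherwise it is *$\delta$-near*.

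**Lemma 4.** *Let $1\le d=o(n)$ and $\delta\in(0,1)$. There is $\rho\in(0,1)$ such that the following holds with probability at least $1-e^{-cn}$. For all $\pi,\pi'\in\Pi$,*
$$|\langle v,v'\rangle|\le\rho\|v\|\|v'\|\quad\text{whenever}\quad v\in\bigoplus_{k\le J}\mathcal V_{S_k},\quad v'\in\bigoplus_{l:\ S'_l\text{ is }\delta\text{-far from }\pi}\mathcal V_{S'_l}.$$

Proof: See Section VIII-E.

Theorem 2 says that a first-moment count gives the right answer, as in the random energy model [14]. Our second-moment estimate alone would give a good assignment only with probability $e^{-o(n)}$. To obtain high probability, we plant a good assignment, in the spirit of [15], and continue the failure probability analytically in the noise parameter $r$.

### B. Comparison with a Fixed Assignment

For a fixed assignment, $\mathbb E\operatorname{tr}W_k^{-1}=n/(m_k-1)$ when $m_k\ge2$. If all $b_k>0$, this gives
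$$\mathbb E\bar\kappa_\pi\sim\alpha\sqrt n\sum_{k\le J}1/b_k,$$
compare [1, Lemma 4]. If some $m_k=0$, the mean is infinite and the typical error has order $n$ [16], [17].

For $K=J=2$ and equal sizes, Corollary 1 replaces $1/b$ by the solution of $I_b(u)=\log2$:

| $b$ | 0 | 0.5 | 1 | 2 | 4 | 8 |
|---|---|---|---|---|---|---|
| Fixed: $1/b$ | $\infty$ | 2 | 1 | 0.5 | 0.25 | 0.125 |
| Best label-blind: $u$ | 0.780 | 0.533 | 0.412 | 0.287 | 0.181 | 0.104 |

**Remark 2.** *Expanding (4) in the setting of Corollary 1 gives $bu=1-2b^{-1}\sqrt{\Gamma_J/J}+O(b^{-2})$ as $b\to\infty$. The relative gain from label-blind selection therefore fades towards the edge of the window.*

## V. Generalization Error with Label-Aware Assignments

A label-blind rule must prepare each block for all directions of $y$. A label-aware rule only needs to handle the observed direction, and this is enough to remove the peak.

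**Theorem 3.** *In the setting of Section II, let $\hat\pi$ minimize $\|\hat x_\pi\|$. There are constants $c,C$, depending only on $K$ and the limits of $p_k/n$, such that*
$$\mathbb P\big(\|\hat x_{\hat\pi}\|\le C\|A^+y\|\big)\ge1-e^{-cn}.$$
*Moreover, $\mathbb E[\kappa(\hat x_{\hat\pi})\mid A]\le C(1+\sigma_w^2)$ w.h.p.*

Proof: See Section VIII-H.

**Remark 3.** *The rule uses neither $x$ nor $\sigma_w$, and the training error is still zero. Thus, even when every local system is square, unregularized CoCoA can reach the same order of error as the centralized solution $A^+y$.*

## VI. Discussions

The lower bound in Theorem 1 strengthens the advice of [1] to avoid $p_k\approx n$. Selection on the regressors makes the peak much lower, but it still diverges with $n$. This is the relevant case when one assignment must serve many label vectors. For a single task, Theorem 3 shows that the node sizes alone do not force a large error.

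Our positive results are benchmarks. They use the whole matrix and an exhaustive search, and we give no efficient or communication-limited rule that attains them. We have not determined the best constant in Theorem 3. Correlated regressors, non-Gaussian regressors and nodes with $p_k<n$ are outside our analysis.

## VII. Conclusions

We have determined how far the error peak of CoCoA can be lowered by assigning features after seeing the regressors. Its order falls from $n$ to $\sqrt n$, and its limiting profile is the value of the explicit convex program defined by (4) and (5). Using the labels as well lowers the error to a constant.

## VIII. Appendix

### A. Preliminaries

**(a) Singular values.** For $d\le N$, the singular values of a $d\times N$ Gaussian matrix lie in $[\sqrt N-\sqrt d-t,\sqrt N+\sqrt d+t]$ with probability at least $1-2e^{-t^2/2}$ [1, Lemma 2]. Hence $cnI\preceq W\preceq CnI$ with probability at least $1-e^{-cn}$.

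**(b) Inverse Wishart forms.** For Gaussian $H\in\mathbb R^{d\times(d+m)}$ and a fixed unit vector $e$, the variable $\|H^+e\|^2$ has law $1/\chi^2_{m+1}$. If $m\ge cn$, then $\mathbb P(\chi^2_{m+1}\le\varepsilon n)\le(C\varepsilon)^{cn/2}$. Taking $\varepsilon$ small, a union bound shows that with probability at least $1-e^{-cn}$,
$$\|A_S^+e_i\|^2\le C/n\quad\text{for all }i\le n\text{ and all }S\text{ with }|S|=p_k,\ k>J.\tag{6}$$

**(c) Bidiagonal model.** A $d\times(d+m)$ Gaussian matrix has the same singular value distribution as the $d\times d$ bidiagonal matrix $M$ with $M_{jj}=X_j$ and $M_{j,j+1}=-Y_j$. Here $X_j\sim\chi_{j+m}$ and $Y_j\sim\chi_j$ are independent [18]. Put
$$q_j=Y_j^2/X_j^2,\qquad\omega_j=\sum_{i\le j}\prod_{l=i}^{j-1}q_l.$$
Back substitution gives $(M^{-1})_{ij}=X_j^{-1}\prod_{l=i}^{j-1}\sqrt{q_l}$ for $i\le j$. Column $j$ of $M^{-1}$ thus has squared norm $\omega_j/X_j^2$, and
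$$\tau(M)=\sum_j\omega_j/X_j^2.\tag{7}$$
Since $\omega_{j+1}=1+q_j\omega_j$, the squared cosine between columns $i<j$ is
$$\frac{\omega_i}{\omega_j}\prod_{l=i}^{j-1}q_l=\prod_{l=i+1}^j\Big(1-\frac1{\omega_l}\Big).\tag{8}$$

**(d) Wiener chaos** [19, Ch. 2 and 4]. A square-integrable function of a Gaussian vector has an orthogonal Hermite expansion $f=\sum_{i\ge0}f^{(i)}$ by degree, and $T_rf=\sum_ir^if^{(i)}$. Suppose $f$ and $g$ depend on the projections onto two subspaces whose unit vectors have inner products at most $\rho$. Then
$$|\langle f^{(i)},g^{(i)}\rangle|\le\rho^i\|f^{(i)}\|_2\|g^{(i)}\|_2.$$

**(e) Counting.** By Stirling's formula, there are $e^{n\Gamma_{|\mathcal J|}+o(n)}$ choices of $(S_k)_{k\in\mathcal J}$. Note that $\Gamma_j>0$ for $1\le j\le J$. A set of critical size that is $\delta$-near to $\pi$ differs from some $S_k$ in at most $3\delta n$ elements. Hence, for fixed $\pi$ and uniform $\pi'\in\Pi$,
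$$\mathbb P(S'_l\text{ is }\delta\text{-near to }\pi\text{ for all }l\in\mathcal J)\le e^{-n(\Gamma_{|\mathcal J|}-\varepsilon_\delta)},\tag{9}$$
where $\varepsilon_\delta\to0$ as $\delta\to0$.

### B. Proof of Lemma 1

If $bu\ge1$, take $D=b$. Otherwise $s>b/2$, and we set $\mu=s^2(2s-b)>0$. The minimum
$$\phi(z)=\min_{D>0}\Big\{\frac{(D-b)^2}{8z}+\frac\mu D\Big\}$$
is attained at the solution $D_*(z)$ of $D^2(D-b)=4\mu z$. As $z$ goes from $0$ to $1$, this solution increases from $b$ to $2s$. Substituting $dz=(3D^2-2bD)\,dD/(4\mu)$ gives
$$\int_0^1\frac{dz}{D_*}=\frac3{4s}-\frac b{8s^2}=u,$$
$$\int_0^1\frac{(D_*-b)^2}{8z}\,dz=\int_b^{2s}\frac{(D-b)(3D-2b)}{8D}\,dD=I_b(u).$$
Consequently,
$$\int_0^1\phi(z)\,dz=I_b(u)+\mu u.\tag{10}$$
Every admissible $D$ has cost at least $\int\phi-\mu u$, so $D_*$ is optimal. The value of this convex program is convex and nonincreasing in $u$, with infimum zero. This gives the last assertion. ∎

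### C. Proof of Lemma 2

We may assume $bu<1$. Use Property (c) with $d=n$. The variables $X_j-\sqrt{j+m}$ are independent and uniformly sub-gaussian. Apart from an event of probability $e^{-cn\log n}$, we may therefore assume
$$\sum_j(X_j-\sqrt{j+m})^2\le n\log n.$$
On the event of the lemma, (7) then gives $1\le\omega_j\le n^2$.

Fix $\ell>0$ and an integer $N$. Put $z_i=e^{-i\ell}$ and $j_i=\lfloor z_in\rfloor$ for $0\le i\le N$. Call $j\in(j_N,n]$ *good* if
$$|X_j-\sqrt{j+m}|\le\log n\quad\text{and}\quad\omega_j/X_j^2\le n^{-1/2}\log n.$$
At most $(1+\Lambda)n/\log n$ indices in this range are not good.

A good index has $\omega_j\le2\sqrt n\log n$. By (8), two good columns of $M^{-1}$ that are $i$ places apart in the list of good columns have cosine at most $\exp(-i/(4\sqrt n\log n))$. Summing along rows, the Gram matrix of the good columns has norm at most $C\log^2n$. Deleting columns cannot increase the $i$th largest singular value for any $i$, so
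$$\tau_\circ(M)\ge\sum_{j\text{ good}}\omega_j/X_j^2-Cn_0\log^2n.\tag{11}$$

For $1\le i\le N$, define
$$\Sigma_i=-\sum_{j=j_i}^{j_{i-1}-1}\log q_j,\qquad D_i=\max\Big\{b,\frac{\Sigma_i+2\log n}{\ell\sqrt n}\Big\}.$$
Taking logarithms in (8) gives $\sum_{j_i<j\le j_{i-1}}1/\omega_j\le\ell\sqrt nD_i$. We apply Cauchy–Schwarz to the good indices in this interval:
$$\sum\frac{\omega_j}{X_j^2}\ge\frac{(\sum1/X_j)^2}{\ell\sqrt nD_i}=(\vartheta+o(1))\sqrt n\,\frac{z_{i-1}-z_i}{D_i},\qquad\vartheta=\frac4\ell\tanh\frac\ell4.$$
Let $D$ equal $D_i$ on $(z_i,z_{i-1}]$. By (11), $\int_{z_N}^1dz/D\le u/\vartheta+o(1)$. Therefore
$$\sum_{i=1}^N\frac\ell8(D_i-b)^2=\int_{z_N}^1\frac{(D-b)^2}{8z}\,dz\ge\int_{z_N}^1\phi(z)\,dz-\frac{\mu u}\vartheta-o(1).\tag{12}$$

It remains to bound the probability of (12). For $\nu\asymp n$ and $\theta=O(\sqrt n)$, Stirling's formula gives
$$\log\mathbb E(\chi_\nu^2)^\theta=\theta\log\nu+\theta^2/\nu+O(n^{-1/2}).$$
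Thus $\log\mathbb Ee^{\beta\sqrt n\Sigma_i}=n\ell(\beta b+2\beta^2)+o(n)$ for fixed $\beta$. Chernoff's bound yields
$$\mathbb P\big(\ell(D_i-b)^2/8\ge t\big)\le e^{-nt+o(n)}$$
for each fixed $t\ge0$. The $D_i$ are independent, so rounding to an arbitrarily fine finite grid gives the same tail bound for the sum in (12). Finally, let $\ell\to0$ and $N\ell\to\infty$, and use (10). ∎

### D. Proof of Lemma 3

Choose a positive Lipschitz function $h$ on $[0,1]$ such that, with $D(z)=b+2\sqrt z\,h(z)$,
$$\tfrac12\int_0^1h^2<I_b(u)+\eta,\qquad\int_0^1\frac{dz}D<u+\eta.\tag{13}$$
If $bu\ge1$, a small constant works. Otherwise, take $(D_*(z)-b)/(2\sqrt z)$ and hold it constant on a sufficiently short initial interval.

*Construction.* Put
$$a=\sqrt{n/d},\qquad\theta_j=\min\Big\{1,\frac{a\,h(j/d)}{2\sqrt j}\Big\}.$$
Then
$$j\theta_j^2\le Ca^2,\qquad\sum_j\theta_j\le C\sqrt n,\qquad\sum_j\theta_j^2\le Ca^2\log n.\tag{14}$$
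Let $M$ be as in Property (c), and let $k=\lfloor n^{0.6}\rfloor$. Define $\Omega$ as the event that $\sigma_{k+1}(M)\ge n^{0.15}/3$ and, for all $j$,
$$|X_j-\sqrt{j+m}|,\ |Y_j-\sqrt j|\le\min\{\log n,\sqrt j/3\}.$$
The first condition holds w.h.p., by deleting $k$ rows of the Gaussian matrix and using interlacing and Property (a). The other conditions are independent. Each has probability bounded away from zero, and their failure probabilities have a bounded sum. Hence $\mathbb P(\Omega)\ge c$.

Draw $M$ conditionally on $\Omega$, and form $M'$ from
$$X'_j=e^{\theta_j}X_j,\qquad Y'_j=e^{-\theta_j}Y_j.$$
Let $H$ and $H'$ be $d\times(d+m)$ matrices with the ordered singular values of $M$ and $M'$, respectively. Give both the same Haar-distributed singular vectors, independent of $M$. We take $L$ to be the density of $H'$.

*Proof of (i).* The density of $e^\theta\chi_\nu$ relative to $\chi_\nu$, at the point $e^\theta t$, has logarithm
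$$-\nu\theta+\tfrac12t^2(e^{2\theta}-1)=\theta(t^2-\nu)+t^2\theta^2+O(t^2|\theta|^3).$$
On $\Omega$, both $X_j^2-(j+m)$ and $Y_j^2-j$ are $O(\sqrt d\log n)$. In particular, $X_j^2$ and $Y_j^2$ are $j+O(\sqrt n)$. By (14), the log-density of $(X',Y')$ relative to the unconditioned law of $(X,Y)$ is at most
$$2\sum_jj\theta_j^2+o(n)\le\frac n2\int_0^1h^2+o(n).$$
Attaching Haar singular vectors maps the unconditioned law to Gaussian measure and preserves an upper bound on the density. Now (13) gives (i).

*Proof of (ii).* Let $q'_j,\omega'_j$ refer to $M'$. For $j\le\log^3n$ we have $\theta_j=1$ and $q'_j\le4e^{-4}$. For larger $j$,
$$-\log q'_j=4\theta_j+\log(1+m/j)+O(j^{-1/2}\log n),\tag{15}$$
and the error is uniformly $o(\theta_j)$. Thus $q'_j\le e^{-2\theta_j}$ for all $j$. Summing a geometric series gives $\omega'_j\le C(1+\sqrt j/a)$. Since $X_j'^2\ge4j/9$, the indices $j\le\varepsilon d$ contribute at most $C\log n+C\sqrt\varepsilon\,d/\sqrt n$ to (7).

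For $j>\varepsilon d$ and $j-\sqrt n\le i<j$, equation (15) gives, uniformly,
$$-\log q'_i=(1+o(1))\sqrt n\,D(j/d)/j\asymp n^{-0.4}.$$
The products in $\omega'_j$ with more than $\sqrt n$ factors total at most $de^{-cn^{0.1}}$. Hence
$$\omega'_j/X_j'^2=\frac{1+o(1)}{\sqrt n\,D(j/d)}.$$
Summing over $j$, taking $\varepsilon$ small and using (13) proves (ii).

*Proof of (iii).* The off-diagonal entries $-X_jY_j$ of $M^TM$ are unchanged by the rescaling. With $Y_0=\theta_0=0$, its $j$th diagonal entry changes by
$$\begin{aligned}&X_j^2(e^{2\theta_j}-1)+Y_{j-1}^2(e^{-2\theta_{j-1}}-1)\\&\qquad=2\big(j\theta_j-(j-1)\theta_{j-1}\big)+O\big(a^2+\sqrt n(\theta_j+\theta_{j-1})\big).\end{aligned}$$
The first term on the right is $O(a)$ because $h$ is Lipschitz. The whole change is therefore $O(a\sqrt{n/j})$. Write $\sigma_i,\sigma'_i$ for the singular values of $M,M'$. The Hoffman–Wielandt inequality gives
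$$E:=\sum_i(\sigma_i'^2-\sigma_i^2)^2\le Cn^{1.1}\log n.$$
We bound $(\sigma'_i-\sigma_i)^2$ by $|\sigma_i'^2-\sigma_i^2|$ for $i\le k$, and by $(\sigma_i'^2-\sigma_i^2)^2/\sigma_i^2$ for $i>k$. Then
$$\|H'-H\|_F^2\le\sqrt{kE}+9n^{-0.3}E\le n^{0.86}.$$
For $f\ge0$, a Gaussian shift followed by Cauchy–Schwarz gives Wang's Harnack inequality [20]:
$$\big(T_rf(H')\big)^2\le T_r(f^2)(H)\exp\Big(\frac{r^2}{1-r^2}\|H'-H\|_F^2\Big).$$
The density of $H$ is at most $1/\mathbb P(\Omega)$. Taking expectations, we obtain
$$\langle T_rL,f\rangle^2=\big(\mathbb E\,T_rf(H')\big)^2\le\exp(C_rn^{0.86})\|f\|_2^2.$$
The choice $f=T_rL$ proves (iii). ∎

### E. Proof of Lemma 4

We work on the event $\|R\|\le C\sqrt n$. Below we choose constants
$$\frac1{2J}=\varepsilon_0>\varepsilon_1>\dots>\varepsilon_{J^2+1}=\varepsilon_*.$$
The constants $C$ in this proof do not depend on them. It suffices to exclude unit vectors $v,v'$ in the two spaces with $\|v-v'\|\le\varepsilon_*$, since we can then take $\rho=1-\varepsilon_*^2/2$.

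Suppose that such vectors exist. For each far $S'_l$, let $v_{kl}$ be the restriction of $v$ to the cell $S_k\cap S'_l$. The part of $v$ outside these cells has norm at most $\varepsilon_*$. There are at most $J^2$ cells, so for some $i\le J^2$ no norm $\|v_{kl}\|$ lies in $[\varepsilon_{i+1},\varepsilon_i)$. Call a cell *heavy* if $\|v_{kl}\|\ge\varepsilon_i$. By the choice of $\varepsilon_0$, there is at least one heavy cell.

View the heavy cells as edges of a bipartite graph on the sets $S_k$ and $S'_l$. The restrictions of $v$ to $S_k$ and of $v'$ to $S'_l$ lie in $\ker R$. At every vertex, therefore,
$$\Big\|\sum_{\text{incident heavy cells}}Rv_{kl}\Big\|\le C\varepsilon_{i+1}\sqrt n.\tag{16}$$

Take a connected component with $k_1,k_2\ge1$ vertices on the two sides, and put $e=k_1+k_2-1$. Let $N$ be the number of coordinates in its heavy cells. We always have $N\le\min(k_1,k_2)(n+o(n))$. If $k_1=k_2=1$, then $N\le(1-\delta)n$ because $S'_l$ is far. In all cases,
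$$N\le e(n-d)-\delta n/2.\tag{17}$$

Now fix the sets, the component, and deterministic vectors $v_{kl}$ of norm at least $\varepsilon_i$. The vectors $Rv_{kl}$ are independent, with laws $\mathcal N(0,\|v_{kl}\|^2I_{n-d})$. Condition on those outside a spanning tree. Removing leaves one at a time, (16) confines each of the $e$ tree vectors to a fixed ball of radius $C\varepsilon_{i+1}\sqrt n$. This has probability at most $(C\varepsilon_{i+1}/\varepsilon_i)^{e(n-d)}$.

The admissible vectors form a subset of the unit ball of $\mathbb R^N$. This subset contains an $\varepsilon_{i+1}$-net of size at most $(3/\varepsilon_{i+1})^N$, and passing to the net changes only the constant in (16). By (17), the union bound over the net is at most
$$(C/\varepsilon_i)^{2Jn}\,\varepsilon_{i+1}^{\delta n/2}.$$
There are at most $e^{Cn}$ choices of the sets and the component. Choosing each $\varepsilon_{i+1}$ sufficiently small in terms of $\varepsilon_i$ completes the proof. ∎

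### F. Proof of Theorem 2

*1) Lower bound.* Fix $\varepsilon,\Lambda>0$. If a vector $(u_k)$ is infeasible, it violates (5) for some $\mathcal J$. Disjoint blocks are independent. By Lemma 2 and Property (e), w.h.p. no tuple $(S_k)_{k\in\mathcal J}$ satisfies both $\tau_\circ(A_{S_k})\le u_k\sqrt n$ and $\tau(A_{S_k})\le\Lambda\sqrt n$ for all $k\in\mathcal J$.

Apply this to a finite grid of spacing $\varepsilon/J$, and round each $\tau_\circ(A_{S_k})/\sqrt n$ upwards. We find that w.h.p., for all $\pi\in\Pi$,
$$\max_{k\le J}\tau(A_{S_k})\le\Lambda\sqrt n\quad\Longrightarrow\quad\sum_{k\le J}\tau_\circ(A_{S_k})\ge(u^*-\varepsilon)\sqrt n.\tag{18}$$
Since $\tau\ge\tau_\circ$, the choice $\Lambda=u^*$ gives the lower bound.

*2) Planting.* Increase every coordinate of an optimal vector by $\varepsilon$, and call the result $(u_k)$. By Lemma 1, all constraints in (5) are now strict. Choose $\eta\in(0,\varepsilon)$ such that
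$$\sum_{k\in\mathcal J}(I_{b_k}(u_k)+\eta)\le\Gamma_{|\mathcal J|}-2\eta\quad\text{for all }\mathcal J\ne\emptyset.\tag{19}$$
Choose $\delta$ with $\varepsilon_\delta\le\eta$. Call $\pi$ *successful* if $\tau(A_{S_k})\le(u_k+2\eta)\sqrt n$ for all $k\le J$, and let $F$ be the event that no $\pi$ is successful. It suffices to prove $\mathbb P(F)\to0$.

Take $d=\lfloor n^{0.9}\rfloor$, and split $A$ into its first $n-d$ rows $R$ and last $d$ rows $G$. Let $\mathcal G$ be the event of Lemma 4, which depends only on $R$. Let the columns of $V_S$ be an orthonormal basis of $\mathcal V_S$, chosen measurably from $R$. With $L_k$ given by Lemma 3 for $(m_k,u_k,\eta)$, define
$$L_\pi(G)=\prod_{k\le J}L_k(GV_{S_k}),\qquad Z=\frac1{|\Pi|}\sum_{\pi\in\Pi}L_\pi.$$
Given $R$, the matrices $H_k=GV_{S_k}$ are independent Gaussian matrices, so $L_\pi$ is a probability density in $G$. Below, $T_r$ and all Hermite expansions act on $G$ only.

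*3) The planted assignment survives a little noise.* Let $r\in[1-n^{-4},1]$, and reweight the law of $A$ by $T_rL_\pi$. The matrix $R$ is still Gaussian, and
$$H_k=rH'_k+\sqrt{1-r^2}\,N_k,$$
where $H'_k$ has density $L_k$, the matrix $N_k$ is Gaussian, and both are independent of $R$. The component of $G$ orthogonal to the spaces $\mathcal V_{S_k}$ remains an independent Gaussian.

By Lemma 3(ii), $\sigma_1(H'_k)\ge cn^{-0.2}$. Property (a) and Weyl's inequality therefore give $\tau(H_k)\le(u_k+\eta+o(1))d/\sqrt n$ with probability at least $1-e^{-cn}$.

Write $S=S_k$ and restrict $V_S$ to its rows in $S$. The matrix
$$\big[R_S^+-V_SH_k^+G_SR_S^+,\ \ V_SH_k^+\big]$$
is a right inverse of $A_S$. The pseudoinverse has the least Frobenius norm among right inverses, so
$$\tau(A_S)\le\tau(R_S)+\sum_{i=1}^d\sigma_i(H_k)^{-2}\big(1+\|f_i^TG_SR_S^+\|^2\big),$$
where the $f_i$ are the left singular vectors of $H_k$.

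The matrix $G_SR_S^+$ uses only the orthogonal component of $G$. By Property (b), each $\|f_i^TG_SR_S^+\|^2$ has law $\chi^2_{n-d}/\chi^2_{d+m_k+1}$. Also, $\tau(R_S)$ is a sum of $n-d$ variables with law $1/\chi^2_{d+m_k+1}$. For any fixed $\eta'>0$, with probability at least $1-e^{-cd}$, all the former are at most $(1+\eta')n/d$ and $\tau(R_S)\le2n/d$. Taking $\eta'$ small, $\pi$ is successful with probability at least $1-e^{-cd}$. Averaging over $\pi$ gives
$$0\le\mathbb E[1_{F\cap\mathcal G}\,T_rZ]\le e^{-cd},\qquad r\in[1-n^{-4},1].\tag{20}$$

*4) Hermite coefficients of $Z$.* Fix $R$ in $\mathcal G$. Lemma 3(iii), with $r=\rho^{1/4}$, shows that if $f$ is $L_\pi$ or any of its subproducts, then
$$\|f^{(i)}\|_2^2\le\Theta\rho^{-i/2},\qquad\Theta=\exp(Cn^{0.86}).\tag{21}$$
For a pair $(\pi,\pi')$, let $\mathcal J$ index the blocks of $\pi'$ that are $\delta$-near to $\pi$.

If $\mathcal J=\emptyset$, then Lemma 4, Property (d) and (21) give
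$$|\langle L_\pi^{(i)},L_{\pi'}^{(i)}\rangle|\le\Theta\rho^{i/2}\quad\text{for all }i.$$

If $\mathcal J\ne\emptyset$, bound the near factors of $L_{\pi'}$ by Lemma 3(i), and apply the preceding argument to the product of its far factors. This gives
$$0\le\langle L_\pi,L_{\pi'}\rangle\le C\Theta\exp\Big(n\sum_{l\in\mathcal J}(I_{b_l}(u_l)+\eta)\Big).$$
In addition, (21) gives $\sum_{i\le d}|\langle L_\pi^{(i)},L_{\pi'}^{(i)}\rangle|\le e^{o(n)}$. By subtraction, these two estimates also bound the inner product of the parts of degree above $d$. By (9) and (19), all pairs with $\mathcal J\ne\emptyset$ together contribute at most $e^{-\eta n/2}$ to each squared norm below. Therefore
$$\|Z^{(i)}\|_2^2\le2\Theta\rho^{i/2}\quad(i\le d),\qquad\Big\|\sum_{i>d}Z^{(i)}\Big\|_2^2\le e^{-cd}.\tag{22}$$

*5) Analytic continuation.* Consider the polynomial
$$P(\zeta)=\sum_{i=0}^d\zeta^i\,\mathbb E[1_{F\cap\mathcal G}Z^{(i)}].$$
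Since $Z^{(0)}=1$, we have $P(0)=\mathbb P(F\cap\mathcal G)$. Put $r_0=\rho^{-1/4}>1$. By (20) and (22),
$$\log|P|\le Cn^{0.86}\ \text{ on }|\zeta|\le r_0,\qquad\log|P|\le-cd\ \text{ on }[1-n^{-4},1].$$
We finish with the classical two-constants argument. Average the Green function of the disk over this segment:
$$\Phi(\zeta)=n^4\int_{1-n^{-4}}^1\log\frac{|r_0^2-t\zeta|}{r_0|\zeta-t|}\,dt.$$
The function $\Phi$ is continuous on the closed disk, harmonic off the segment, and zero on the circle. It satisfies $\Phi\le C_1\log n$ and $\Phi(0)\ge\log r_0$.

The function $\log|P|+cd\,\Phi/(C_1\log n)$ is subharmonic in the slit disk and at most $Cn^{0.86}$ on its boundary. The maximum principle gives
$$\log\mathbb P(F\cap\mathcal G)\le Cn^{0.86}-c'n^{0.9}/\log n\to-\infty.$$
Since $\mathbb P(\mathcal G)\to1$, it follows that $\mathbb P(F)\to0$. ∎

### G. Proof of Theorem 1

Work on the events of Property (a) and (6). Uniformly in $\pi$, the noncritical nodes contribute $O(1)$ to (3), and
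$$\bar\kappa_\pi\ge c\sum_k\tau(A_k).\tag{23}$$

For a critical node, let $(\lambda_i,f_i)$ be the eigenpairs of $W_k$. Its contribution to (3) is
$$\frac n{K^2p}+\sum_i\frac{\xi_i}{\lambda_i},\qquad\xi_i=\frac1{K^2}\Big(\frac{f_i^T(W-W_k)f_i}p+\sigma_w^2\Big).$$
Property (a) gives $0\le\xi_i\le C$. Under the original Gaussian law and given $A_k$, the quadratic forms are i.i.d. $\chi^2_{p-p_k}$. For fixed $\varepsilon\in(0,\alpha)$, the probability that more than $n_0$ of the $\xi_i$ differ from $\alpha$ by over $\varepsilon$ is thus at most $(2ne^{-cn})^{n_0}$. A union bound over the at most $2^p$ blocks shows that w.h.p., for all $\pi$,
$$\bar\kappa_\pi\ge(\alpha-\varepsilon)\sum_{k\le J}\tau_\circ(A_k),\tag{24}$$
$$\bar\kappa_\pi\le(\alpha+\varepsilon)\sum_{k\le J}\tau(A_k)+C\sum_{k\le J}\big(\tau(A_k)-\tau_\circ(A_k)\big)+C,\tag{25}$$
where $C$ does not depend on $\varepsilon$.

If $\bar\kappa_\pi\le\alpha u^*\sqrt n$, then (23) shows that (18) applies with a fixed $\Lambda$. By (24), every assignment therefore has $\bar\kappa_\pi\ge(\alpha-\varepsilon)(u^*-\varepsilon)\sqrt n$.

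Conversely, Theorem 2 gives w.h.p. a tuple with $\sum_{k\le J}\tau(A_k)\le(u^*+\varepsilon)\sqrt n$. Complete it arbitrarily to an assignment. By (18), the second sum in (25) is at most $2\varepsilon\sqrt n$. Letting $\varepsilon\to0$ proves the theorem. ∎

### H. Proof of Theorem 3

*1) Reduction to a fixed label vector.* Write $A=W^{1/2}Q$, where $Q$ is Haar distributed with orthonormal rows and is independent of $W$. With $\zeta=W^{-1/2}y$, we have $A_S^+y=Q_S^+\zeta$ for $|S|\ge n$, and $\|A^+y\|=\|\zeta\|$.

The conditional law of $Qx$ given $(Q,W)$ does not depend on $(Q,W)$, so $\zeta$ is independent of $Q$. By rotation invariance of $Q$, the joint law of the ratios $\|A_S^+y\|/\|A^+y\|$ is the same as for $y=e_n$. We may therefore take $y=e_n$ in the first assertion.

Then $\|A^+y\|\ge c/\sqrt n$ by Property (a), and (6) handles the noncritical nodes. Use Lemma 4 with $d=1$. Let $g^T$ be the last row of $A$, and choose unit vectors $v_S\in\mathcal V_S$ depending only on $R$. Since $Av_S=\langle g,v_S\rangle e_n$,
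$$\|A_S^+e_n\|\le1/|\langle g,v_S\rangle|.$$
It suffices to find $\pi\in\Pi$ with $|\langle g,v_{S_k}\rangle|\ge c\sqrt n$ for all $k\le J$.

*2) Treating one node at a time.* For small $\delta$, greedy selection using (9) gives a family $\mathcal F_0\subseteq\Pi$ of size at least $e^{c_0n}$, $c_0>0$, in which every block of each member is $\delta$-far from every other member. On the event of Lemma 4, distinct members satisfy $|\langle v_{S_k},v_{S'_k}\rangle|\le\rho$.

Represent $g$ as $(\sum_ia_i^2)^{-1/2}\sum_{i=1}^Ja_ig_i$, with independent standard Gaussian vectors $g_i$ and positive constants $a_i$ chosen below. With probability at least $1-e^{-cn}$, all $\|g_i\|\le C_1\sqrt n$.

Suppose that $\mathcal F_{k-1}$ has at least $e^{c_{k-1}n}$ members and is determined by $R,g_1,\dots,g_{k-1}$. For each member, let $s_\pi\in\{\pm1\}$ be the sign of $\sum_{i<k}a_i\langle g_i,v_{S_k}\rangle$, with $s_\pi=1$ at zero. Split the family into groups of size $\lfloor e^{c_{k-1}n/2}\rfloor$, discarding any remainder.

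The unit vectors $s_\pi v_{S_k}$ are at distance at least $\sqrt{2(1-\rho)}$ from each other. Sudakov's minoration states that $N$ vectors at mutual distance at least $t$ have expected Gaussian maximum at least $ct\sqrt{\log N}$ [21, Thm. 7.4.1]. Together with Gaussian concentration, it shows that a given group contains, with probability at least $1-e^{-cn}$, a member with
$$s_\pi\langle g_k,v_{S_k}\rangle\ge\beta_k\sqrt n.$$
Here $\beta_k>0$ depends only on $\rho$ and $c_{k-1}$. By Markov's inequality, at least half the groups contain such a member, except with exponentially small probability. These members form $\mathcal F_k$, and we may take $c_k=c_{k-1}/3$.

The $\beta_k$ do not depend on the weights. We can thus choose the weights to decrease fast enough that $C_1\sum_{i>k}a_i\le a_k\beta_k/2$ for every $k$. Any $\pi\in\mathcal F_J$ then satisfies
$$\Big|\sum_ia_i\langle g_i,v_{S_k}\rangle\Big|\ge\tfrac12a_k\beta_k\sqrt n,\qquad k\le J.$$
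This proves the first assertion.

*3) The conditional mean.* Return to model (1). By Markov's inequality, w.h.p. the first assertion fails with conditional probability at most $e^{-cn/2}$ given $A$. By Property (b), w.h.p. one fixed assignment has $\|A_k^+\|\le n^2$ for all $k$. Then $\|\hat x_{\hat\pi}\|\le n^2\|y\|$ for every $y$, and Cauchy–Schwarz gives
$$\mathbb E[\|\hat x_{\hat\pi}\|^2\mid A]\le C\Big(\frac np+\sigma_w^2\operatorname{tr}W^{-1}\Big)+n^4e^{-cn/4}\,\mathbb E[\|y\|^4\mid A]^{1/2}.$$
By Property (a), the right side is at most $C(1+\sigma_w^2)$. The claim follows from $\kappa(\hat x)\le2+2\|\hat x\|^2$. ∎
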